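# Almost Every Affine Perturbation of a Regular Causal Network Is Faithful

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each mechanism in a directed acyclic causal network respond to one scalar index, an affine function of its parents. Call the network regular if its conditional densities are positive, are uniformly analytic and complete as families in the index, and give the variables exponential tails. The mechanisms may otherwise depend on the parents in any measurable way. We prove that a regular network is faithful to its graph for almost all intercepts and edge coefficients, and that d-connected variables are then dependent at almost every value of the conditioning variables. The theorem applies to all measurable equations of at most linear growth with additive normal errors. It also applies, by exponential tilting, to every Bayesian network of non-constant variables with positive densities. For additive-error models with finite variances and free error scales, we show that vanishing tetrad differences almost always require choke points. A counterexample shows that the existence of densities alone does not suffice for the faithfulness theorem.

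## 1. Introduction

### 1.1. The Problem

A causal search procedure finds constraints in a distribution and attributes them to the causal graph. This is reasonable only if constraints that the graph does not imply are rare. Spirtes [11] expresses the idea in his Explanatory Principle, which favors models in which a constraint does not depend on particular parameter values. For linear models he identifies the constraints with this property. A partial correlation vanishes identically just when there is a d-separation, and a tetrad difference vanishes identically just when there is a choke point.

In a linear model these constraints are polynomial equations, so each one that is not implied holds only on a set of measure zero. This is the measure-zero theorem of Spirtes, Glymour and Scheines [13]. Meek [8] proved its counterpart for unrestricted probability tables. These two results are the standard justification for assuming *faithfulness*, that is, that every conditional independence is a d-separation.

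Faithfulness is assumed far outside these two families. The closest general results are those of Boeken, Forré and Mooij [2]. They prove that the faithful Bayesian networks are open and dense in total variation. They also prove a measure-zero theorem for suitably regular conditional exponential families, *provided that the family contains a faithful member*.

The proviso is the main difficulty. In [11], a dependence is exhibited by keeping one d-connecting path, together with the paths from its colliders to the conditioning set, and switching off every other edge. Suppose instead that each equation contains a fixed nonlinear term. Setting a coefficient to zero no longer removes an edge, and the nonlinear terms might be arranged to cancel a dependence over a whole range of coefficients.

We show that, under the regularity conditions of Section 1.2, this cannot happen. One free coefficient for each edge and one for each vertex suffice, whatever else the mechanisms contain. The results include the following.

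1. With additive normal or logistic errors and *any* measurable equations of at most linear growth, adding almost any affine function of the parents to each equation gives a faithful model.
2. *Every* Bayesian network of non-constant variables with positive conditional densities lies in an explicit family, with one parameter per vertex and per edge, in which almost every member is faithful.
3. In these families, d-connected variables are almost always dependent in almost every stratum. Thus context-specific independence, and unfaithfulness within a selected subpopulation, also have measure zero.
4. With additive errors, finite variances and free error scales, the inference from a vanishing tetrad difference to a choke point is almost always valid, however nonlinear the equations are.

### 1.2. Index Networks and Graphs

Let $G=(V,E)$ be a directed acyclic graph (DAG), with a real variable $X_v$ at each vertex. Any of the variables may be latent. In an **index network**, the conditional density of $X_v$, given that its parents have values $y$, is

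$$\kappa_v(x\mid y,c),\qquad c=\mu_v+\lambda_v\cdot y .$$

The function $\kappa_v$ is fixed and positive. The free parameters $\theta=(\mu,\lambda)$ are the intercepts and the edge coefficients. The network is **regular** if three conditions hold, stated exactly in Definition 2.1.2.

- **Analyticity.** $\kappa_v$ is analytic in the index $c$, uniformly in $y$.
- **Completeness.** For fixed $y$, no nonzero bounded function of $x$ has mean zero for every $c$.
- **Tails.** Each variable has an exponential moment. Bounded variables satisfy this automatically.

The direct dependence of $\kappa_v$ on $y$ need only be measurable. For example, let the errors be independent and standard normal, and let

$$X_1=\mu_1+\varepsilon_1,\qquad X_2=\mu_2+\varepsilon_2,$$
$$X_3=\operatorname{sign}(X_1)X_2+\mu_3+\lambda_{31}X_1+\lambda_{32}X_2+\varepsilon_3 .$$

This is a regular index network. At $\theta=0$ it is unfaithful, since $X_3$ is independent of its parent $X_1$.

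### 1.3. The Measure-Zero Theorem

**Theorem A:** In a regular index network over a DAG $G$, for almost every $\theta$ the distribution $P_\theta$ is faithful to $G$. Moreover, for almost every $\theta$, whenever $a$ and $b$ are d-connected given $Z$, the variables $X_a$ and $X_b$ are dependent given $X_Z=z$ for almost every $z$. (Theorem 2.4.2 in text.)

**Theorem B:** The conclusions of Theorem A hold in each of the following families over a DAG. (Theorems 2.5.1 and 2.5.2 in text.)

(i) $X_v=g_v(X_{pa(v)})+\mu_v+\sum_j\lambda_{vj}X_j+\varepsilon_v$, where the $g_v$ are measurable with at most linear growth, and the errors are independent and normal or logistic.

(ii) The same equations with $\lambda_{vj}\tanh X_j$ in place of $\lambda_{vj}X_j$. Here the $g_v$ are arbitrary measurable functions, and Student and Cauchy errors are also allowed.

(iii) Any Bayesian network of non-constant variables on standard Borel spaces with positive conditional densities, after the density at each $v$ is multiplied by
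$$\exp\Big\{s_v(x_v)\Big(\mu_v+\sum_j\lambda_{vj}s_j(x_j)\Big)\Big\}$$
and renormalized. Here each $s_v$ is a fixed measurable injection into $[-1,1]$.

Part (i) with $g_v=0$ is the classical theorem for linear normal models. Part (iii) gives Meek's theorem by Fubini's theorem, since the perturbations are translations in log-odds coordinates. In each part the exceptional set is null in *every* translate of one finite-dimensional space of perturbations. This is the condition that Hunt, Sauer and Yorke [6] use to give meaning to "almost every" in a function space.

The proof does not construct a faithful member of the family, and it does not use analyticity in the edge coefficients. We suppose that an independence holds on a set of positive measure, and ask which mechanisms can be altered without changing a certain regression function. That property spreads along d-connecting paths until it reaches the variable being regressed, which is a contradiction. The pattern of propagation resembles Shachter's Bayes-ball rules [10]. The use of moments in Lemma 2.3.3 resembles identification arguments for random coefficient regression [1].

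### 1.4. Tetrad Constraints and Latent Variables

Vanishing tetrad differences are used in [11] to justify introducing latent variables. Without linearity, a choke point need not make a tetrad difference vanish; Spirtes [12] gives conditions under which it still does. Inference from data needs the converse direction, and that direction survives.

**Theorem C:** Let $X_v=g_v(X_{pa(v)})+\mu_v+\lambda_v\cdot X_{pa(v)}+\sigma_v\varepsilon_v$ over a DAG $G$, with measurable $g_v$ and independent errors of variance one. Suppose all variances are finite at all parameter values. Then for almost every $(\mu,\lambda,\sigma)$, each vanishing minor of the covariance matrix is linearly implied to vanish by $G$. In particular, each vanishing tetrad difference has a choke point. (Corollary 2.6.1 in text.)

### 1.5. Limits of the Theorem

One might expect that the existence of densities would be enough for Theorem A. It is not.

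**Theorem D:** There is a model over $1\to2\to3$, in which each variable has a Lebesgue density given its parents, such that $X_1$ and $X_3$ remain independent under all sufficiently small affine perturbations of the equations. (Theorem 2.7.1 in text.)

This example violates several of our hypotheses at once, and we do not determine which of them could be dropped singly. In particular, Theorem B(i) does not cover uniform or Laplace errors, or equations of faster than linear growth. We do not treat cyclic graphs, and we give no lower bound on the strength of a dependence.

## 2. Appendix

### 2.1. Index Networks

Throughout, $G=(V,E)$ is a finite DAG, and each vertex counts as its own ancestor. A path is **d-connecting given $Z$** if its endpoints and non-colliders lie outside $Z$ and each collider is an ancestor of a member of $Z$. A distribution is **faithful** to $G$ if, for all disjoint $A,B,Z$, the vectors $X_A$ and $X_B$ are independent given $X_Z$ exactly when no such path joins $A$ to $B$. In the terminology of [11], $G$ is then a perfect map of the distribution. We write $K+k$ for $K\cup\{k\}$.

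**Definition 2.1.1:** An **index network** over $G$ assigns to each vertex $v$:

- a Borel set $D_v\subseteq\mathbb R$;
- a probability measure $m_v$ on $D_v$ that is not a point mass;
- a strictly positive Borel function $\kappa_v(x\mid y,c)$, which is a probability density in $x$ with respect to $m_v$ for each value $y$ of the parents and each real $c$.

Put $m=\bigotimes_v m_v$. For $\theta=(\mu,\lambda)\in\mathbb R^V\times\mathbb R^E$, the distribution $P_\theta$ has $m$-density

$$f_\theta(x)=\prod_{v\in V}\kappa_v\big(x_v\mid x_{pa(v)},\ \mu_v+\lambda_v\cdot x_{pa(v)}\big).$$

We write $\theta_k=(\mu_k,\lambda_k)$ for the parameters of vertex $k$, and $\theta_{-k}$ for the others. "Almost every" (a.e.) refers to Lebesgue measure on parameters and to $m$ on variables. By positivity, $m$ and $P_\theta$ have the same null sets.

**Definition 2.1.2:** An index network is **regular** if the following hold for every $v$.

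(R1) There are $r,C>0$ such that each function $c\mapsto\kappa_v(x\mid y,c)$ extends holomorphically to $|\operatorname{Im}c|<r$, and $\int|\kappa_v(x\mid y,c)|\,m_v(dx)\le C$ for all $y$ and all such $c$.

(R2) For each $y$, if $\beta$ is bounded and $\int\beta(x)\kappa_v(x\mid y,c)\,m_v(dx)=0$ for all real $c$, then $\beta=0$ a.e.

(R3) For each $\theta$ there is $t>0$ with $\mathbb E_\theta e^{t|X_v|}<\infty$.

From here to the end of Section 2.4 the network is regular. Cauchy's formula and (R1) give constants $C_n$ such that, for all $y$ and all real $c$,

$$\int|\partial_c^n\kappa_v(x\mid y,c)|\,m_v(dx)\le C_n.\tag{1}$$

We use four standard facts.

(F1) If a density factorizes according to a DAG, then d-separation implies conditional independence [7].

(F2) A real analytic function on $\mathbb R^d$ that vanishes on a set of positive measure vanishes identically.

(F3) The weak gradient of a function in $W^{1,1}_{\rm loc}(\mathbb R^d)$ vanishes a.e. on the zero set of the function [5, Lemma 7.7].

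(F4) A signed measure on $\mathbb R^d$ is zero if all its moments vanish and its total variation has an exponential moment. (Its Fourier transform is real analytic and has zero Taylor series at the origin.)

**Definition 2.1.3:** For $K\subseteq V$, the **cut network** $P^K_\theta$ has the density $f^K_\theta$ obtained by omitting from $f_\theta$ the factors with $v\in K$. Each such $v$ becomes a root with law $m_v$.

**Lemma 2.1.1:** Suppose $K$ contains no ancestor of $k$. Let $\nu$ be the law of $X_{pa(k)}$ under $P_\theta$. For a fixed bounded function $w$ of $X$, put

$$\bar w(x,y)=\mathbb E^{K+k}_\theta[w\mid X_k=x,\ X_{pa(k)}=y],$$
$$\tilde w(y,c)=\int\bar w(x,y)\,\kappa_k(x\mid y,c)\,m_k(dx).$$

Then $\nu$, $\bar w$ and $\tilde w$ do not depend on $\theta_k$, and every $c$-derivative of $\tilde w$ is bounded. Under $P_\theta^{K+k}$ the pair $(X_k,X_{pa(k)})$ has law $m_k\otimes\nu$. The function $\bar w$ is also the conditional expectation under $P^K_\theta$, and

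$$\mathbb E^K_\theta w=\int\tilde w(y,\mu_k+\lambda_k\cdot y)\,\nu(dy).\tag{2}$$

*Proof.* The network $P^{K+k}_\theta$ does not involve $\theta_k$. In it $k$ is a root, and the mechanisms of the proper ancestors of $k$ are unchanged. This gives the law $m_k\otimes\nu$. The density of $P^K_\theta$ with respect to $P^{K+k}_\theta$ is the factor $\kappa_k$, a positive function of $(X_k,X_{pa(k)})$. So the conditional expectations given this pair agree, and (2) follows. The bounds on the derivatives follow from (1). ∎

### 2.2. Freeing the Intercepts

Fix $Z\subseteq V$, distinct vertices $a,b\notin Z$, and a Borel function $u:D_b\to[0,1]$ that is not a.e. constant. For $K,R\subseteq V$ put

$$p^K_R(\theta,x_R)=\int f^K_\theta\,dm_{V\setminus R},\qquad q^K_R(\theta,x_R)=\int u(x_b)f^K_\theta\,dm_{V\setminus R}.$$

We omit $K$ when it is empty. These functions are finite a.e., and we set their ratios to zero where they are not. Let

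$$h(\theta,z)=q_Z/p_Z=\mathbb E_\theta[u(X_b)\mid X_Z=z].$$

The letter $h$ always refers to the *uncut* network.

Let $\mathcal B$ be the measurable set of pairs $(\theta,z)$ such that $q_{Z+a}=h\,p_{Z+a}$ for a.e. $x_a$. At such a pair, $X_a$ does not help to predict $u(X_b)$ in the stratum $z$.

**Lemma 2.2.1:** If $\mathcal B$ has positive measure, then there is a set $T$ of pairs $(\lambda,z)$, of positive measure, such that almost every point of

$$S=\{(\mu,\lambda,z):\ \mu\in\mathbb R^V,\ (\lambda,z)\in T\}$$

belongs to $\mathcal B$.

*Proof.* Fix $\lambda$. By (R1), $f_\theta(x)$ is holomorphic in $\mu$ on a product of strips. Integrating out the variables in reverse topological order gives $\int|f_\theta|\,dm\le C^{|V|}$ there. By the mean value inequality, the supremum of $|f_\theta(x)|$ over any compact set of such $\mu$ is $m$-integrable. Use a countable exhaustion by compact sets. It follows that $p_R$ and $q_R$ are holomorphic in $\mu$ for a.e. $x_R$. Hence

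$$q_{Z+a}\,p_Z-q_Z\,p_{Z+a}$$

is real analytic in $\mu$ for a.e. $(z,x_a)$.

Let $T$ consist of the $(\lambda,z)$ at which the $\mu$-section of $\mathcal B$ has positive measure. By Fubini's theorem, $T$ has positive measure. For a.e. $(\lambda,z)\in T$ and a.e. $x_a$, the displayed function vanishes on a set of $\mu$ of positive measure. By (F2) it vanishes for all $\mu$. ∎

### 2.3. Screened Vertices and Idle Vertices

In this section we assume that $\mathcal B$ has positive measure, and we fix $T$ and $S$ as in Lemma 2.2.1. Write $T_\lambda=\{z:(\lambda,z)\in T\}$. When an identity involves a further coordinate $x_j$, "a.e. on $S$" means a.e. in that coordinate too.

**Definition 2.3.1:** A vertex $j\notin Z$ is **screened in $P^K$** if $q^K_{Z+j}=h\,p^K_{Z+j}$ a.e. on $S$. It is **screened** if this holds with $K$ empty. A vertex $k$ is **idle** if $h$ agrees a.e. on $S$ with a measurable function that does not depend on $\mu_k$.

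By construction, $a$ is screened.

**Lemma 2.3.1:** If $j$ is screened, or is screened in $P^{\{j\}}$, then every child $k$ of $j$ is idle.

*Proof.* Let $K$ be $\varnothing$ or $\{j\}$ accordingly. Write $s=\mu_k$ and $t=\lambda_{kj}$, and fix $z$ and all the other parameters. The corresponding section of $S$ has the form $\mathbb R\times L$. Sections in which $L$ is null can be ignored.

The coordinate $x_j$ is not integrated out in $p^K_{Z+j}$ or $q^K_{Z+j}$. So these functions depend on $(s,t)$ only through $s+tx_j$. Write their ratio as $H_{x_j}(s+tx_j)$. For a.e. choice of the fixed quantities, the hypothesis gives

$$h(s,t)=H_x(s+tx)\quad\text{for a.e. }(s,t,x)\in\mathbb R\times L\times D_j .$$

Since $m_j$ is not a point mass, there are two values $x\ne x'$ for each of which this holds for a.e. $(s,t)$. Thus, for a.e. $t\in L$,

$$H_x(c)=H_{x'}\big(c+t(x'-x)\big)\quad\text{for a.e. }c.$$

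So $H_{x'}$ is invariant, up to null sets, under translation by $(t-t')(x'-x)$ for all $t,t'$ in a set of positive measure. By Steinhaus's theorem these differences contain an interval about zero. Hence $H_{x'}$ is invariant under all translations, and is a.e. constant. Therefore $h$ is a.e. constant on $\mathbb R\times L$. Averaging $h$ over $\mu_k$ against a normal law gives the required measurable function. ∎

**Lemma 2.3.2:** If $k$ is idle, then $h$ agrees a.e. on $S$ with a measurable function $h^*(\theta_{-k},z)$ taking values in $[0,1]$.

*Proof.* Let $h_0$, with values in $[0,1]$, agree with $h$ a.e. on $S$ and not depend on $\mu_k$. Fix $\theta_{-k}$ and two values $\lambda_k,\lambda_k'$. Let $\lambda,\lambda'$ be the resulting coefficient vectors. For a.e. such choice, $h=h_0$ a.e. on both corresponding sections of $S$. For rationals $0<s<s'<1$ put

$$W=\{z\in T_\lambda\cap T_{\lambda'}:\ h_0(\lambda_k,z)\le s,\ \ h_0(\lambda'_k,z)\ge s'\}.$$

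We show that $W$ is null. Regard

$$A(\mu_k)=P_\theta(X_Z\in W),\qquad B(\mu_k)=\mathbb E_\theta\big[u(X_b)1_W(X_Z)\big]$$

as functions of $\mu_k$. Define $A'$ and $B'$ in the same way with $\lambda_k'$. Then $B\le sA$ and $B'\ge s'A'$ a.e.

By (2), $A(\mu_k)=\int\tilde w(y,\mu_k+\lambda_k\cdot y)\,\nu(dy)$ for some $\tilde w$ with values in $[0,1]$. The function $A'$ is given by the same $\tilde w$ and $\nu$, with $\lambda'_k$ in place of $\lambda_k$. For each $y$ the two integrands are translates of each other. Hence, for every $M>0$,

$$\int_{\mathbb R}A=\int_{\mathbb R}A',\qquad\Big|\int_{-M}^{M}(A-A')\Big|\le\Delta:=\int|(\lambda_k-\lambda'_k)\cdot y|\,\nu(dy).$$

Here $\Delta$ is finite by (R3). The same relations hold for $B$ and $B'$. It follows that

$$s'\Big(\int_{-M}^M A-\Delta\Big)\le\int_{-M}^M B'\le s\int_{-M}^M A+\Delta .$$

Since $s<s'$, the integral $\int_{\mathbb R}A$ is finite. Then

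$$s'\int A=s'\int A'\le\int B'=\int B\le s\int A,$$

so $\int A=0$. By positivity, $W$ is null.

The same holds with $\lambda_k$ and $\lambda_k'$ exchanged. Thus $h_0(\lambda_k,z)=h_0(\lambda_k',z)$ for a.e. $z\in T_\lambda\cap T_{\lambda'}$. By Fubini's theorem, for a.e. $(\theta_{-k},z)$ the function $h_0$ is a.e. constant on $\{\lambda_k:(\lambda,z)\in T\}$. Let $h^*$ be its average over this set with a normal weight, or zero if the set is null. ∎

The next lemma passes from finitely many parameters to the whole mechanism at $k$. For $R\supseteq Z$, call a bounded Borel function $\psi(x_R)$ **supported at $\theta$** if it vanishes whenever $x_Z\notin T_\lambda$. Its **residual** is

$$w=\big(u(X_b)-h(\theta,X_Z)\big)\,\psi(X_R),$$

regarded as a fixed function of $X$.

**Lemma 2.3.3:** Let $k$ be idle, let $K$ contain no ancestor of $k$, and let $R$ be $Z$ or $Z+k$. Suppose $q_R^K=h\,p_R^K$ a.e. on $S$. Then for a.e. $\theta$, the residual $w$ of every $\psi$ supported at $\theta$ has these two properties:

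- $\mathbb E^K_\theta w=0$;
- $\bar w(x,y)$ is a.e. a function of $y$ alone.

*Proof.* The first property restates the hypothesis. For the second, take $h^*$ from Lemma 2.3.2. For a.e. $\theta$, replacing $h$ by $h^*$ changes each residual only on a null set. We make this replacement.

Put $F=q^K_R-h^*p_R^K$, which vanishes a.e. on $S$. Let $\alpha$ be a multi-index on $pa(k)$, and let $\partial^\alpha$ denote differentiation in $\lambda_k$. Applying $\partial^\alpha$ to $f^K_\theta$ replaces the factor $\kappa_k$ by $y^\alpha\partial_c^{|\alpha|}\kappa_k$. By (1) and (R3),

$$\int|\partial^\alpha f_\theta^K|\,dm\le C_{|\alpha|}\int|y^\alpha|\,\nu(dy)<\infty,$$

and this bound does not depend on $\theta_k$. So, by Fubini's theorem, for a.e. value of its other arguments $F$ has locally integrable weak derivatives of all orders in $\lambda_k$. They are obtained by differentiating under the integral sign. Repeated use of (F3) shows that every $\partial^\alpha F$ vanishes a.e. on $S$.

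Consequently, for a.e. $(\theta_{-k},\lambda_k)$, all the $\partial^\alpha F$ vanish for a.e. $\mu_k\in\mathbb R$ and a.e. $x_R$ with $x_Z\in T_\lambda$. Fix such a point, and a function $\psi$ supported there. Define

$$M_\alpha(s)=\int y^\alpha\,\tilde w(y,s+\lambda_k\cdot y)\,\nu(dy).$$

This function is smooth and bounded on $\mathbb R$. Its derivative of order $|\alpha|$ at $s$ equals $\int\psi\,\partial^\alpha F\,dm_R$ evaluated at $\mu_k=s$. That integral is zero for a.e. $s$, so the derivative vanishes identically. Hence $M_\alpha$ is a bounded polynomial, and therefore a constant. Differentiating once gives

$$\int y^\alpha\,\partial_c\tilde w(y,s+\lambda_k\cdot y)\,\nu(dy)=0\qquad\text{for all }\alpha\text{ and }s .$$

By (R3) and Hölder's inequality, $\nu$ has an exponential moment. So (F4) shows that, for each $s$, $\partial_c\tilde w(y,s+\lambda_k\cdot y)=0$ for a.e. $y$. Take $s$ rational and use continuity in $c$. Then for a.e. $y$ the function $\tilde w(y,\cdot)$ is a constant $\gamma(y)$. Applying (R2) to $\bar w(\cdot,y)-\gamma(y)$ gives $\bar w(x,y)=\gamma(y)$ for a.e. $x$. ∎

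**Lemma 2.3.4:** (a) If every vertex of $K$ is idle, then $q_Z^K=h\,p_Z^K$ a.e. on $S$.

(b) If $k\notin Z$ is idle, then $k$ is screened in $P^{\{k\}}$, and every child of $k$ is idle.

*Proof.* We prove (a) by induction on $|K|$.

*Base Case.* If $K$ is empty, the claim is the definition of $h$.

*Induction Case.* Let $k$ be the first member of $K$ in a topological order, and put $K'=K\setminus\{k\}$. Then $K'$ contains no ancestor of $k$. By the induction hypothesis, Lemma 2.3.3 applies to $K'$ with $R=Z$. So for a.e. $\theta$ every residual satisfies $\bar w(x,y)=\gamma(y)$, and by (2), $\int\gamma\,d\nu=\mathbb E^{K'}_\theta w=0$. By Lemma 2.1.1, for every bounded $\beta$,

$$\mathbb E^K_\theta\big[w\,\beta(X_k)\big]=\int\beta\,dm_k\int\gamma\,d\nu=0.\tag{3}$$

Taking $\beta=1$ and varying $\psi$ proves (a).

For (b), take $K=\{k\}$ and vary both $\psi$ and $\beta$ in (3). This shows that $k$ is screened in $P^{\{k\}}$. Its children are then idle by Lemma 2.3.1. ∎

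**Lemma 2.3.5:** Suppose that $k$ is idle, and that $k$ either lies in $Z$ or is screened. Then every parent of $k$ outside $Z$ is screened.

*Proof.* In either case, Lemma 2.3.3 applies with $K=\varnothing$ and $R=Z+k$. Choose $D\subset D_k$ with $0<m_k(D)<1$. Let $w$ be the residual of a function $\psi(x_Z)$ supported at $\theta$.

Apply the lemma to $\psi(x_Z)1_D(x_k)$. It shows that $1_D(x)\bar w(x,y)$ is a.e. a function of $y$ alone. This function vanishes for $x\notin D$, so it vanishes a.e. The same argument applies to the complement of $D$. Hence $\bar w=0$ a.e.

It follows that $\mathbb E_\theta[w\,\beta(X_i)]=0$ for every parent $i$ of $k$ and every bounded $\beta$. For $i\notin Z$, varying $\psi$ and $\beta$ shows that $i$ is screened. ∎

**Lemma 2.3.6:** The vertex $b$ is neither screened nor idle. Every screened vertex is idle.

*Proof.* For every $K$ we have $q^K_{Z+b}=u(x_b)\,p^K_{Z+b}$. If $b$ were screened in $P^K$, then $u(x_b)=h(\theta,z)$ would hold a.e. on $S$. Since $S$ has positive measure, $u$ would be a.e. constant. So $b$ is not screened, and by Lemma 2.3.4(b) it is not idle.

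Now let $j$ be screened, so that $j\notin Z+b$. Let $K$ be the set of its children. They are idle by Lemma 2.3.1. By Lemma 2.3.4(a), $h=q^K_Z/p^K_Z$ a.e. on $S$. In $f^K_\theta$ the coordinate $x_j$ occurs only in the factor $\kappa_j$, which integrates to one. Hence $q^K_Z/p_Z^K$ does not depend on $\mu_j$. ∎

**Lemma 2.3.7:** If an idle vertex is an ancestor of a member of $Z$, then it lies in $Z$ or is screened.

*Proof.* Take a shortest directed path from the vertex to $Z$. Only its last vertex lies in $Z$. By Lemma 2.3.4(b), every vertex on the path is idle. Now apply Lemma 2.3.5 repeatedly, starting at the last vertex and moving backwards. ∎

### 2.4. D-Connection Implies Dependence Almost Everywhere

**Theorem 2.4.1:** In a regular index network, let $a$ and $b$ be d-connected given $Z$. Let $u:D_b\to[0,1]$ be Borel and not a.e. constant. Then for a.e. $(\theta,z)$ the function

$$x\mapsto\mathbb E_\theta[u(X_b)\mid X_a=x,\ X_Z=z]$$

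is not a.e. constant.

*Proof.* If the function is constant, its value is $h(\theta,z)$. So we must show that $\mathcal B$ is null. Suppose it is not, so that Section 2.3 applies. Let $a=v_0,\dots,v_n=b$ be a d-connecting path. We prove the following by induction on $t$:

> $v_t$ is idle; and if $t=0$ or the preceding edge is $v_{t-1}\leftarrow v_t$, then $v_t$ is screened.

*Base Case.* The vertex $a$ is screened, and so it is idle by Lemma 2.3.6.

*Induction Case.* There are two cases.

1. The next edge is $v_t\to v_{t+1}$. Then $v_t$ is an endpoint or a non-collider, so it lies outside $Z$. By Lemma 2.3.4(b), $v_{t+1}$ is idle.

2. The next edge is $v_t\leftarrow v_{t+1}$. Then $v_{t+1}$ lies outside $Z$. If $v_t$ is not a collider, it is screened by the induction hypothesis. If it is a collider, then by Lemma 2.3.7 it lies in $Z$ or is screened. In both cases $v_{t+1}$ is screened by Lemma 2.3.5, and so it is idle by Lemma 2.3.6.

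Thus $b$ is idle, which contradicts Lemma 2.3.6. ∎

**Theorem 2.4.2:** In a regular index network, for a.e. $\theta$, any two vertices that are d-connected given $Z$ carry variables that are dependent given $X_Z=z$ for a.e. $z$. In particular, $P_\theta$ is faithful to $G$ for a.e. $\theta$.

*Proof.* For each of the finitely many d-connected triples $(a,b,Z)$, apply Theorem 2.4.1 with $u$ the indicator of a set whose $m_b$-measure lies strictly between 0 and 1. Fubini's theorem gives the first claim. If two sets are d-connected given $Z$, they contain a d-connected pair, so they are conditionally dependent. If they are d-separated, they are conditionally independent by (F1). ∎

If $Z$ contains a binary selection variable, the selected subpopulation has positive probability. The first claim therefore applies within that subpopulation.

### 2.5. Additive Errors and Positive Networks

**Definition 2.5.1:** A Lebesgue density $\varphi$ is **admissible** if:

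- it is positive on $\mathbb R$;
- it extends holomorphically to a strip $|\operatorname{Im}x|<r$, with $\sup_{|s|<r}\int|\varphi(x+is)|\,dx<\infty$;
- its characteristic function has no real zero.

Normal, logistic and Student densities, including the Cauchy density, are admissible. The first two conditions can be read from their formulas. For the third, the standard logistic characteristic function is $\pi t/\sinh\pi t$, and a Student law is a scale mixture of centered normal laws.

**Theorem 2.5.1:** Let the errors $\varepsilon_v$ be independent with admissible densities, and let the $g_v$ be Borel functions. The conclusions of Theorem 2.4.2 hold for

$$X_v=g_v(X_{pa(v)})+\mu_v+\sum_{j\in pa(v)}\lambda_{vj}\,s(X_j)+\varepsilon_v$$

in each of the following cases.

(i) $s(x)=x$, each $|g_v(y)|$ is at most a constant times $1+|y|$, and each error has an exponential moment.

(ii) $s(x)=\tanh x$.

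*Proof.* For (i), let $m_v$ be the standard normal law, with density $\eta$. Let $\varphi_v$ be the density of $\varepsilon_v$, and put

$$\kappa_v(x\mid y,c)=\varphi_v(x-g_v(y)-c)/\eta(x).$$

Condition (R1) is immediate. Wiener's theorem says that the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1(\mathbb R)$ [9, Chapter 9]. This gives (R2). By induction along a topological order, $|X_v|\le C_\theta(1+\sum_j|\varepsilon_j|)$ for some constant $C_\theta$. This gives (R3).

For (ii), use the same kernels, but take the variables to be $\tanh X_v$. This one-to-one recoding preserves (R1), (R2) and conditional independence. The new variables are bounded, so (R3) holds. ∎

**Theorem 2.5.2:** Consider a Bayesian network on standard Borel spaces. Suppose it has strictly positive Borel conditional densities $\pi_v(x\mid y)$ with respect to probability measures $m_v$ that are not point masses. Let each $s_v$ be a Borel injection into $[-1,1]$. Then the conclusions of Theorem 2.4.2 hold for the networks with conditional densities proportional to

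$$\pi_v(x_v\mid x_{pa(v)})\exp\Big\{s_v(x_v)\Big(\mu_v+\sum_{j\in pa(v)}\lambda_{vj}s_j(x_j)\Big)\Big\}.$$

*Proof.* A Borel injection is a Borel isomorphism onto its image, so we may identify $x_v$ with $s_v(x_v)$. Then

$$\kappa_v(x\mid y,c)=\frac{\pi_v(x\mid y)e^{cx}}{N(y,c)},\qquad N(y,c)=\int\pi_v(x\mid y)e^{cx}\,m_v(dx).$$

For $|\operatorname{Im}c|<1$ we have $\operatorname{Re}N(y,c)\ge\cos(1)\,N(y,\operatorname{Re}c)$. So (R1) holds with $C=1/\cos 1$. Condition (R2) is the uniqueness theorem for Laplace transforms of signed measures on $[-1,1]$. Condition (R3) holds because the variables are bounded. ∎

The original network is the member $\theta=0$ of this family. For variables with values $0$ and $1$, the family consists of the logistic regression networks with arbitrary fixed offsets $g_v(X_{pa(v)})$.

### 2.6. Vanishing Tetrad Differences Almost Always Require a Choke Point

In this section the model is

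$$X_v=g_v(X_{pa(v)})+\mu_v+\lambda_v\cdot X_{pa(v)}+\sigma_v\varepsilon_v,\qquad\sigma_v>0.\tag{4}$$

The $g_v$ are Borel, and the errors are independent with variance one. We assume that the covariance matrix $\Sigma$ exists at every parameter value. No other regularity is assumed.

**Definition 2.6.1:** Give the entry $\Sigma_{ij}$ the weight $e_i+e_j\in\mathbb Z^V$. A polynomial in the entries of $\Sigma$ is **balanced** if all its monomials have the same weight. It is **linearly implied to vanish** by $G$ if it vanishes at all parameter values when every $g_v$ is zero.

Every minor of $\Sigma$ is balanced.

**Theorem 2.6.1:** In model (4), if a balanced polynomial $Q$ vanishes on a set of $(\mu,\lambda,\sigma)$ of positive measure, then it is linearly implied to vanish.

*Proof.* The proof is by induction on $|V|$.

*Base Case.* If $V$ is empty, $Q$ is a constant, and that constant is zero.

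*Induction Case.* Let $k$ be a vertex without children, and let $\Sigma'$ be the covariance matrix of the other variables. Let $d$ be the $k$th coordinate of the weight of $Q$. For $i\neq k$, and with sums over the parents of $k$,

$$\Sigma_{ki}=c_i+\sum_j\lambda_{kj}\Sigma'_{ji},$$
$$\Sigma_{kk}=c_0+2\sum_j\lambda_{kj}c_j+\sum_{j,l}\lambda_{kj}\lambda_{kl}\Sigma'_{jl}+\sigma_k^2 .$$

Here $c_i=\operatorname{Cov}(g_k,X_i)$ and $c_0=\operatorname{Var}g_k$. Neither these numbers nor $\Sigma'$ depend on the parameters of $k$.

Thus $Q(\Sigma)$ is a polynomial of degree at most $d$ in $(\lambda_k,\sigma_k)$. Its part of degree $d$ is obtained by setting all the $c$'s to zero. Write that part as

$$\sum_{\alpha,n}\lambda_k^\alpha\,\sigma_k^n\,Q_{\alpha,n}(\Sigma').\tag{5}$$

The polynomials $Q_{\alpha,n}$ depend only on $Q$ and $G$. They are balanced, as one sees by giving $\lambda_{kj}$ the weight $-e_j$ and $\sigma_k$ the weight zero.

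By Fubini's theorem, there is a set of positive measure of the other parameters on which $Q(\Sigma)$ vanishes identically in $(\lambda_k,\sigma_k)$. On that set every $Q_{\alpha,n}(\Sigma')$ vanishes. By the induction hypothesis, every $Q_{\alpha,n}$ is linearly implied to vanish by $G-k$. In a linear model $Q(\Sigma)$ equals (5), so it is zero. ∎

**Corollary 2.6.1:** In model (4), for a.e. $(\mu,\lambda,\sigma)$, every vanishing minor of $\Sigma$ is linearly implied to vanish. At these parameter values:

1. every vanishing tetrad difference has a choke point in the sense of [11];
2. every vanishing partial correlation corresponds to a d-separation;
3. every submatrix $\Sigma_{A,B}$ has rank at least the least total size of a pair of sets that t-separates $A$ from $B$.

*Proof.* There are finitely many minors, so the first statement follows from Theorem 2.6.1. The numbered statements follow from the known descriptions of linear implication. A tetrad difference is linearly implied to vanish exactly when it has a choke point [11, Theorem 2.7.2]. A partial correlation, which is a nonzero multiple of a minor, is linearly implied to vanish exactly under d-separation [11, Theorem 2.2.4]. The largest rank of $\Sigma_{A,B}$ in the linear model is the least total size of a t-separating pair [14, Theorem 2.8]. ∎

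### 2.7. An Open Set of Unfaithful Parameters

The construction uses a phenomenon found by Chen and Shepp [3]: the projections of a random vector can all be Cauchy, with centers that are not linear in the direction of projection. It also uses the classical device of extending a compactly supported characteristic function periodically [4, Chapter XIX].

**Lemma 2.7.1:** There are two probability laws on $\mathbb Z\times\mathbb R$ with the following properties. They have the same first marginal, which is everywhere positive. In each, the second coordinate has a density given the first. Their characteristic functions satisfy

$$\Phi_0(s,t)=e^{is/2}\,\Phi_1(s,t)\qquad\text{whenever }|s|\le|t|.\tag{6}$$

*Proof.* Let $\chi$ be a smooth even function that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $\xi=(s,t)$ put $\omega(\xi)=\tfrac s2\chi(s/t)$, with $\omega(s,0)=0$. The function $\omega$ is odd, homogeneous of degree one, and smooth away from the origin. For $A\ge1$ put

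$$\Psi_1(\xi)=e^{-A|\xi|},\qquad\Psi_0(\xi)=e^{-A|\xi|+i\omega(\xi)}.$$

We first show that both are characteristic functions when $A$ is large. The function $e^{-|\xi|}$ is the characteristic function of the planar density $(2\pi)^{-1}(1+|x|^2)^{-3/2}$. Write $\Psi_0(\xi/A)=e^{-|\xi|}+\delta(\xi)$. Then $\delta(\xi)=e^{-|\xi|}(e^{i\omega(\xi)/A}-1)$, and

$$|\partial^\beta\delta(\xi)|\le CA^{-1}|\xi|^{1-|\beta|}e^{-|\xi|/2}\qquad(|\beta|\le4).$$

Split $\delta$ by a smooth dyadic partition of unity. Integration by parts bounds the inverse Fourier transform of the piece on $2^{j-1}\le|\xi|\le2^{j+1}$ by

$$C'A^{-1}\,2^{3j}e^{-2^j/4}\,(1+2^j|x|)^{-4}.$$

The sum over $j\in\mathbb Z$ is at most $C''A^{-1}(1+|x|)^{-3}$. The inverse transform of $\delta$ is real, because $\omega$ is odd. So for large $A$ the inverse transform of $\Psi_0$ is a positive density.

Now put $\Psi_e^*(s,t)=(1-|s|)_+(1-|t|)_+\Psi_e(s,t)$ for $e=0,1$. This is the characteristic function of a positive continuous density $\rho_e$, obtained by convolving with a Fejér density in each coordinate. The integer translates of the Fejér density sum to one. Hence the restriction of $\rho_e$ to $\mathbb Z\times\mathbb R$ is a probability density. By Poisson summation its characteristic function is

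$$\Phi_e(s,t)=\sum_{l\in\mathbb Z}\Psi^*_e(s+2\pi l,t).$$

The first marginals agree because $\omega(s,0)=0$. If $|t|\ge1$, both sides of (6) vanish. If $|s|\le|t|<1$, only the term $l=0$ contributes, and $\omega(s,t)=s/2$. ∎

**Theorem 2.7.1:** There are independent variables $U_1,U_2,U_3$ and a Borel function $g$ with the following property. In the model

$$X_1=\mu_1+U_1,\qquad X_2=\mu_2+\lambda_{21}X_1+U_2,\qquad X_3=\mu_3+\lambda_{32}X_2+g(X_2,U_3),$$

each variable has a Lebesgue density given its parents. Yet $X_1$ is independent of $X_3$ whenever all five parameters lie in $(-\tfrac14,\tfrac14)$.

*Proof.* Let $U_1$ be uniform on $[-\tfrac12,\tfrac12]$. Let $U_2=2J+U$, where $J$ has the common first marginal of Lemma 2.7.1, and $U$ is independent of $J$ and uniform on $[\tfrac12,\tfrac32]$. Let $U_3$ be uniform on $(0,1)$. If $\lfloor x\rfloor=2n+e$ with $e\in\{0,1\}$, let $g(x,\cdot)$ be the quantile function of the density proportional to $\rho_e(n,\cdot)$. The required conditional densities then exist.

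Put $c=\mu_2+\lambda_{21}X_1$ and $\ell=\lambda_{32}$. In the stated range $|c|<\tfrac12$. Given $X_1$, the characteristic function of $X_3-\mu_3$ at $t$ is therefore

$$\Phi_0(2\ell t,t)\int_{1/2+c}^{1}e^{it\ell x}\,dx+\Phi_1(2\ell t,t)\int_{1}^{3/2+c}e^{it\ell x}\,dx .$$

Its derivative with respect to $c$ is

$$e^{it\ell(1/2+c)}\big(e^{it\ell}\,\Phi_1(2\ell t,t)-\Phi_0(2\ell t,t)\big).$$

This is zero by (6), since $|2\ell t|\le|t|$. So the conditional law of $X_3$ does not depend on $X_1$. ∎
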